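# Strong order one for diffusion bridge proposals and their importance weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data augmentation for irreducible diffusions is commonly based on the Delyon–Hu proposal, whose drift explodes at the final time. Papaspiliopoulos, Roberts and Stramer proved that two discretisations of this process have strong order 1/2 in dimension one. We give a scheme of strong order one up to the final time, in every dimension and every $L^p$, for Lipschitz diffusion coefficients with Lipschitz spatial gradient. With scalar noise it uses the same Gaussian variables as the modified Brownian bridge; in general it also needs Lévy areas. We then treat the importance weights, for bounded, smooth and uniformly elliptic coefficients. The usual weights on a uniform grid of step $\delta$ converge at the exact rate $\sqrt{\delta\log(1/\delta)}$, unless the gradient of the diffusion matrix vanishes at the endpoint. Corrected weights on a sufficiently graded grid have order one. These rates hold in $L^q$ for $1\le q<\Lambda/(\Lambda-\lambda)$, where $\lambda,\Lambda$ are the ellipticity bounds. We prove lower bounds that complement these orders. When the assumptions hold uniformly in the parameters, we deduce total variation rates for the non-centred MCMC algorithm.

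## 1 Overview of the discretisation of bridge proposals

Consider a $d$-dimensional diffusion driven by an $m$-dimensional Brownian motion $B$,

$$\mathrm dZ_t=b(t,Z_t)\,\mathrm dt+\sigma(t,Z_t)\,\mathrm dB_t. \tag{1}$$

Write $\Gamma=\sigma\sigma^\top$ and, when the inverse exists, $A=\Gamma^{-1}$. Likelihood-based inference from discrete observations requires the imputation of $Z$ between two values $Z_0=u$ and $Z_T=v$. Delyon and Hu [3] propose the missing path from

$$\mathrm dV_t=\frac{v-V_t}{T-t}\,\mathrm dt+\sigma(t,V_t)\,\mathrm dB_t,\qquad V_0=u, \tag{2}$$

and correct it by an importance weight $R^0$. In an implementation both $V$ and $R^0$ are discretised. Standard error estimates do not apply, because the drift of (2) and the integrands in $\log R^0$ are singular at $T$.

Papaspiliopoulos, Roberts and Stramer [10] identified the modified Brownian bridge of Durham and Gallant [4] as a local linearisation of (2). Their Theorem 1 states that, for $d=1$ and a uniform step $\delta$, this scheme and the Euler scheme have mean square error $O(\delta)$ at each time. They also show that the Euler scheme drops to order 1/2 near $T$ even for constant $\sigma$. Their Section 3.4 leaves open the convergence of the weights and of the MCMC algorithms built on them.

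Van der Meulen and Schauer [8] constructed the continuous-time algorithm and introduced a time change that refines the grid near $T$. In their Section 5.3 they remark that, combined with a scaling, it restores order one in the additive noise setting. They do not derive an order for the likelihood ratio. Milstein transition densities have been tested within data augmentation in [11].

The *mean* of the Durham–Gallant weight is the Euler transition density, whose error is $O(\delta)$ [5]. The balance between this bias and the Monte Carlo error is studied in [14]. Such results do not compare the discrete and continuous weights on the same Brownian path. That comparison is needed to couple algorithms across discretisations, as in the multilevel method of [13] for related proposals, whose complexity is stated as a conjecture. A further obstacle is that the weights can have infinite variance [12, Proposition 5.6].

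### Aims of this paper

Our main aim is to raise the order in Theorem 1 of [10] from 1/2 to one, with multiplicative noise and in any dimension, for both the proposal and its weight. We also determine the exact errors of the schemes now in use. To our knowledge, neither order one with multiplicative noise nor a strong rate for the weights with non-constant $\sigma$ has been established for (2).

The correction we use adapts that of Milstein [9], and refining the grid near $T$ is the idea of [8]. Our lower bounds use conditional expectations in the manner of Clark and Cameron [2]. For regular equations, limit laws of discretisation errors are classical [7]. Here the singularity changes the normalisation and makes the limiting variance deterministic.

Section 2 states the results for proposals and weights. Section 3 applies them to MCMC, and Section 4 contains a discussion. The proofs are in the appendices.

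## 2 Finite dimensional approximation of proposals and weights

### 2.1 Preliminaries

Let $0=\tau_0<\dots<\tau_M=T$ be a deterministic grid with $M\ge2$. Put

$$r(t)=T-t,\quad r_k=r(\tau_k),\quad h_k=\tau_{k+1}-\tau_k,\quad \rho_k=r_{k+1}/r_k,\quad \delta=\max_k h_k.$$

The *graded grid with exponent* $\kappa\ge1$ is defined by

$$r_k=T(1-k/M)^\kappa. \tag{3}$$

The uniform grid has $\kappa=1$, and the time change of [8] gives $\kappa=2$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_p$ for the $L^p$ norm, and $(\mathcal F_t)$ for the filtration of $B$. The centred Gaussian density with covariance $S$ is $\mathcal G(\cdot\,;S)$. The $a$-th column of $\sigma$ is $\sigma_a$, and $D_a=\sum_i\sigma_{ia}\partial_{x_i}$. We use three increasingly strong assumptions.

**(A1)** $|\sigma(0,0)|\le K$ and $|\sigma(s,y)-\sigma(t,x)|\le K\{|y-x|+(1+|x|)|s-t|^{1/2}\}$.

**(A2)** (A1) holds, the spatial gradient $\nabla\sigma$ exists and is continuous, and
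$$|\sigma(s,y)-\sigma(t,x)-\nabla\sigma(t,x)[y-x]|\le K\{|y-x|^2+(1+|x|)|s-t|\}.$$

**(A3)** The functions $b$ and $\sigma$ are $C^4$ in $(t,x)$. They and their derivatives up to order four are bounded by $K$. Moreover $\lambda I_d\le\Gamma\le\Lambda I_d$ for some $0<\lambda<\Lambda$.

Neither boundedness nor ellipticity is required in (A1) or (A2). Constants $C$ depend only on $d,m,T,u,v,\kappa$, the constants in the assumptions, and the moment exponents.

For $t\in[\tau_k,\tau_{k+1}]$ and $k\le M-2$ define

$$\eta_k(t)=r_{k+1}\int_{\tau_k}^t\frac{\mathrm dB_s}{r(s)},\qquad \eta_k=\eta_k(\tau_{k+1}),\qquad J_k^{ca}=\int_{\tau_k}^{\tau_{k+1}}\eta_k^c(s)\,\mathrm d\eta_k^a(s). \tag{4}$$

For $k=M-1$ set all three to zero. The process $\eta_k(\cdot)$ is a deterministic time change of Brownian motion. Hence the pairs $(\eta_k,J_k)$ are independent, and each is distributed as the increment and iterated Itô integrals of a Brownian motion run for time $\rho_kh_k$. In particular,

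$$\eta_k^c\eta_k^a=J_k^{ca}+J_k^{ac}+\rho_kh_k\mathbf 1_{a=c}. \tag{5}$$

### 2.2 Approximation of the proposals

As in [10], we define the schemes in continuous time, although only their grid values are computed. For a scheme $W$ we abbreviate $W_{\tau_k}$ to $W_k$. The Euler scheme $U$ freezes both coefficients of (2) at $(\tau_k,U_k)$ on $[\tau_k,\tau_{k+1})$. The other two schemes solve

$$\mathrm dW_t=\frac{v-W_t}{r(t)}\,\mathrm dt+\Sigma_t\,\mathrm dB_t,\qquad W_0=u, \tag{6}$$

with the following choices of $\Sigma_t$ on $[\tau_k,\tau_{k+1})$.

1. The modified Brownian bridge $Y$ has $\Sigma_t=\sigma(\tau_k,Y_k)$. This is equation (17) of [10], and it gives
$$Y_{k+1}=Y_k+h_k\frac{v-Y_k}{r_k}+\sigma(\tau_k,Y_k)\eta_k.$$

2. The corrected bridge $X$ has $\Sigma_t=\sigma(\tau_k,X_k)+\sum_cD_c\sigma(\tau_k,X_k)\eta_k^c(t)$. It gives
$$X_{k+1}=X_k+h_k\frac{v-X_k}{r_k}+\sigma(\tau_k,X_k)\eta_k+\sum_{c,a}D_c\sigma_a(\tau_k,X_k)J_k^{ca}.$$

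When $d=m=1$ the correction is $\frac12\sigma\,\partial_x\sigma\,(\eta_k^2-\rho_kh_k)$. More generally, (5) shows that it depends only on $X_k$ and $\eta_k$ whenever $D_c\sigma_a=D_a\sigma_c$ for all $a,c$.

**Theorem 1.** *Let $d,m\ge1$ and $2\le p<\infty$.*

*(a) Under (A2), on every grid,*
$$\sup_{t\le T}\|X_t-V_t\|_p\le C\delta.$$
*On a graded grid with $\kappa>1$, also $\big\|\sup_{t\le T}|X_t-V_t|\big\|_p\le C/M$.*

*(b) Under (A1), on every grid and for every $t\in[0,T]$,*
$$\Big\|\sup_{t\le s\le T}|Y_s-V_s|\Big\|_p\le C\sqrt{\delta(T-t)}.$$

*(c) Under (A1), on the uniform grid and for every $t\in[0,T]$,*
$$\|U_t-V_t\|_p\le C\Big\{\sqrt{\delta(T-t)}+\frac{\delta}{\sqrt{T-t+\delta}}\Big\},\qquad \Big\|\sup_{s\le T}|U_s-V_s|\Big\|_p\le C\sqrt\delta.$$

Part (a) doubles the order in Theorem 1 of [10]. Parts (b) and (c) imply the two bounds of that theorem, and they separate its two schemes. The factor $\sqrt{T-t}$ in (b) will be important for the weights. The next result shows that the dependence on $t$ is sharp.

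**Proposition 1.** *Assume (A2) and use the uniform grid. Let $t=t_M$ be a grid point such that $r=T-t\to0$ and $r/\delta\to\infty$. With $c_1=\frac12\sum_c|D_c\sigma(T,v)|^2$,*
$$\mathbb E|Y_t-V_t|^2=(c_1+o(1))\,\delta r,$$
$$\mathbb E|U_t-V_t|^2=(c_1+o(1))\,\delta r+\Big(\frac{\operatorname{tr}\Gamma(T,v)}9+o(1)\Big)\frac{\delta^2}r.$$

Thus, if $c_1>0$, the two errors are equivalent when $\sqrt\delta\ll r\ll1$, while the Euler error is of larger order when $\delta\ll r\ll\sqrt\delta$. This agrees with the advantage of the modified bridge near $T$ reported in [10]. Both results are proved in Appendix A.

### 2.3 Approximation of the weights

Assume (A3). Write $z=x-v$, $r=r(t)$ and $\mathcal L=\partial_t-r^{-1}z\cdot\nabla+\frac12\sum_{i,j}\Gamma_{ij}\partial_i\partial_j$. Define functions of $(t,x)$ by

$$g_a=b^\top A\sigma_a-\frac{z^\top(D_aA)z}{2r},$$
$$f=-\frac{b^\top Az}{r}-\frac{b^\top Ab}{2}-\frac{z^\top(\mathcal LA)z}{2r}-\frac1r\sum_az^\top(D_aA)\sigma_a.$$

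In Itô form, the weight in equation (12) of [10] is $R^0=e^{\ell^0}$, where

$$\ell^0=c_0+\int_0^Tf(s,V_s)\,\mathrm ds+\int_0^Tg(s,V_s)\cdot\mathrm dB_s, \tag{7}$$
$$c_0=-\frac d2\log(2\pi T)+\frac12\log\det A(T,v)-\frac{(u-v)^\top A(0,u)(u-v)}{2T}.$$

Its mean is the transition density of (1), and after normalisation it is the density of the bridge law with respect to the law of $V$ [3, 10]. Our proofs use only the definition (7).

Write $A_k=A(\tau_k,Y_k)$, and similarly $b_k$ and $\Gamma_k$. The discrete weight of [10] is $R^\delta=e^{\ell^\delta}$, where

$$\ell^\delta=c_0+\sum_{k=0}^{M-1}b_k^\top A_k\Big(Y_{k+1}-Y_k-\frac{h_kb_k}2\Big)-\sum_{k=0}^{M-2}\frac{(Y_{k+1}-v)^\top(A_{k+1}-A_k)(Y_{k+1}-v)}{2r_{k+1}}. \tag{8}$$

The Durham–Gallant weight is

$$R_E^\delta=\frac{\prod_{k=0}^{M-1}\mathcal G(Y_{k+1}-Y_k-h_kb_k;\,h_k\Gamma_k)}{\prod_{k=0}^{M-2}\mathcal G(Y_{k+1}-v-\rho_k(Y_k-v);\,\rho_kh_k\Gamma_k)}.$$

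For the corrected bridge we put

$$L_k(x)=f(\tau_k,x)h_k+g(\tau_k,x)\cdot\eta_k+\sum_{c,a}D_cg_a(\tau_k,x)J_k^{ca},$$
$$\hat\ell=c_0+\sum_{k=0}^{M-2}L_k(X_k),\qquad \hat R=\min\{e^{\hat\ell},\,2R^\delta\}. \tag{9}$$

The cap $2R^\delta$ is computed from the same $\eta_k$. Its only purpose is to control moments.

Finally, define

$$H_{eac}=\big(\sigma_e^\top(D_cA)\sigma_a\big)(T,v),\qquad \varsigma^2=\frac12\sum_{e,a,c}H_{eac}^2.$$

The columns of $\sigma$ span $\mathbb R^d$, so $\varsigma>0$ exactly when $\nabla\Gamma(T,v)\ne0$. For $d=m=1$ we have $\varsigma=\sqrt2\,|\partial_x\sigma(T,v)|$.

**Theorem 2.** *Assume (A3) and use the grid (3). Let $2\le p<\infty$ and $1\le q<q_*:=\Lambda/(\Lambda-\lambda)$. Then $R^0\in L^q$, and the following hold.*

*(a) If $\kappa>2$, then*
$$\|\hat\ell-\ell^0\|_p+\|\hat R-R^0\|_q\le C/M.$$

*(b) The uncorrected weight satisfies*
$$\|\ell^\delta-\ell^0\|_p+\|R^\delta-R^0\|_q\le\begin{cases}CM^{-1/2},&\kappa>1,\\ C(M^{-1}\log M)^{1/2},&\kappa=1.\end{cases}$$

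*(c) Let $\kappa=1$ and $a_M=\sqrt{\delta\log M}$. Let $N$ be a standard Gaussian variable independent of $B$. As $M\to\infty$,*
$$\Big(B,\frac{\ell^\delta-\ell^0}{a_M}\Big)\Rightarrow(B,\varsigma N),\qquad \frac{\|R^\delta-R^0\|_q}{a_M}\to\varsigma\,\|N\|_q\,\|R^0\|_q.$$

*Parts (b) and (c) also hold for $R_E^\delta$ and its logarithm.*

The logarithms are treated in Appendix B and the weights in Appendix C. When $\varsigma>0$, part (c) shows that the weights of [4, 10] do not inherit order 1/2 from their paths. By part (b), any $\kappa>1$ repairs this with the same number of steps.

### 2.4 Limits on the attainable order

All the approximations built from $X$ and $Y$ at grid points are functions of $(\eta_k,J_k)_{k\le M-2}$. The following result, proved in Appendix D, bounds the accuracy of any such function.

**Proposition 2.**

*(a) Let $d=m=1$, take any grid, and let $F$ be any function of $(\eta_k,J_k)_{k\le M-2}$. If $\sigma(t,x)=1+T-t$, then $\mathbb E|F-V_{T/2}|^2\ge T^3/(384M^2)$. If $\sigma=1$ and $b(t,x)=t$, then $\mathbb E|F-\ell^0|^2\ge T^3/(12M^2)$.*

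*(b) Under (A3),*
$$\liminf_{t\uparrow T}\,(T-t)^{-1/2}\big\|\ell^0-\mathbb E[\ell^0\mid\mathcal F_t]\big\|_2\ge\varsigma/\sqrt{12}.$$

*(c) Under (A3), on the uniform grid,*
$$a_M^{-2}\big\|\ell^0-\mathbb E[\ell^0\mid\eta_0,\dots,\eta_{M-2}]\big\|_2^2\to\frac18\sum_{e,a,c}(H_{eac}-H_{eca})^2.$$

By (a), order one cannot be improved in general with these inputs. By (b) at $t=\tau_{M-1}$, if $\varsigma>0$ then every approximation of $\ell^0$ from them has $L^2$ error at least of order $M^{-\kappa/2}$. Order one for the log weight is therefore impossible when $\kappa<2$, although the paths attain it on the uniform grid.

By (c), on the uniform grid no function of the $\eta_k$ alone avoids the logarithm, unless $\partial_lA_{ij}(T,v)$ is symmetric in all three indices.

## 3 Robustness of Markov chain Monte Carlo

Let $b$ and $\sigma$ depend measurably on a parameter $\theta$ with prior distribution $\pi_0$, and fix finitely many observations of (1). Attach an independent Brownian motion $B^{(i)}$ to the $i$-th interval between observations. Let $\mu$ be the product of $\pi_0$ and their Wiener measures. The non-centred auxiliary distribution is

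$$\Pi^0\propto\prod_iR^{0,i}(\theta,B^{(i)})\,\mu.$$

Define $\Pi^M$ in the same way from one of $R^\delta$, $R_E^\delta$ or $\hat R$, using the grid (3) on each interval. Let $\varepsilon_M$ be the corresponding rate in Theorem 2. Thus $\varepsilon_M=1/M$ for $\hat R$ with $\kappa>2$.

**Corollary 1.** *Suppose that (A3) holds with the same constants for $\pi_0$-almost every $\theta$. Then $\|\Pi^M-\Pi^0\|_{\rm TV}\le C\varepsilon_M$, where $C$ may also depend on the model, the prior and the data.*

*Moreover, consider two Metropolis–Hastings algorithms with targets $\Pi^M$ and $\Pi^0$, started in stationarity and using the same sequence of proposal kernels. They can be coupled to agree throughout their first $j$ updates with probability at least $1-C(j+1)\varepsilon_M$.*

The proof is in Appendix D. Component-wise updates are allowed. Take the uniform grid, independence proposals for the $B^{(i)}$, and parameter proposals depending only on $\theta$. The chain of $\theta$ and the $\eta_k$ is then, up to a deterministic scaling of the $\eta_k$, the finite dimensional algorithm of [10, Section 3.3], or its variant with $R^\delta_E$ based on [6]. Under its assumptions, the corollary shows that these algorithms converge to the continuous-time algorithm of [8], at an explicit rate.

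## 4 Discussion

The singularity affects paths and weights differently. For paths, solving the linear drift exactly removes it from the stability estimate, and a Milstein correction then gives order one on any grid. For the usual weights on a uniform grid, each dyadic range of distances from $T$ contributes about the same error variance. This produces the logarithm.

The estimates for the weights are strong estimates, and Corollary 1 concerns the joint law of the parameter and the noise. The marginal law of $\theta$ depends only on the means of the weights and may converge faster, in view of [5].

Our rates are stated in terms of the number of steps. They do not include the cost of simulating Lévy areas when $m>1$. We have not settled whether the weights can have order one at $\kappa=2$. Some restriction on $q$ is needed by [12], but we do not claim that $q_*$ is optimal for a given model. Square-root diffusion coefficients and the stability of spectral gaps are not covered.

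## Appendix A: Proofs of Theorem 1 and Proposition 1

When dealing with a single bridge we translate the state space so that $v=0$. For a random variable $Z$, the notation $Z=O(\epsilon)$ means $\|Z\|_p\le C_p\epsilon$ for every finite $p$, uniformly in the grid and the time indices. By Hölder's inequality such bounds can be multiplied.

For $p\ge2$, the Burkholder–Davis–Gundy and Minkowski inequalities give

$$\Big\|\sup_{t'\le t}\Big|\int_0^{t'}\Phi_s\,\mathrm dB_s\Big|\Big\|_p^2\le C\int_0^t\|\Phi_s\|_p^2\,\mathrm ds,\qquad \Big\|\sum_k\mu_k\Big\|_p^2\le C\sum_k\|\mu_k\|_p^2. \tag{10}$$

The second inequality is for *centred* terms, by which we mean that $\mu_k$ is $\mathcal F_{\tau_{k+1}}$-measurable and $\mathbb E[\mu_k\mid\mathcal F_{\tau_k}]=0$.

Every solution of (6) satisfies

$$W_t=\frac{r(t)}{r(s)}W_s+r(t)\int_s^t\frac{\Sigma_y}{r(y)}\,\mathrm dB_y,\qquad s\le t<T. \tag{11}$$

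This applies to $V$, $X$ and $Y$. For the Euler scheme on the uniform grid we introduce a fourth solution $\tilde U$. It has $\Sigma_t=\sigma(\tau_k,\tilde U_k)\,r(t)/r_{k+1}$ for $k\le M-2$, and $\Sigma_t=\sigma(\tau_{M-1},\tilde U_{M-1})$ on the last interval. By (11), $\tilde U_k=U_k$ for $k\le M-1$.

We shall use the following dyadic bound. If $\alpha<1$ and $\|\sup_{s\le t}|Z_s|/r(s)\|_p\le c\,r(t)^{-\alpha}$ for all $t<T$, then

$$\Big\|\sup_{t\le s<T}|Z_s|\Big\|_p\le C_\alpha\,c\,r(t)^{1-\alpha}. \tag{12}$$

It follows by summing over the blocks on which $2^{-j-1}r(t)\le r(s)\le2^{-j}r(t)$.

**Lemma 1.** *Assume (A1), or (A2) in the case of $X$. For $W\in\{V,X,Y,\tilde U\}$ we have $\Sigma_t=O(1)$ and $\sup_{t\le s<T}|W_s|=O(\sqrt{r(t)})$. Moreover,*

$$\Big\|\sup_{s\le t}\frac{|W_s-V_s|}{r(s)}\Big\|_p^2\le C\int_0^t\frac{\|\sigma(s,W_s)-\Sigma_s\|_p^2}{r(s)^2}\,\mathrm ds,\qquad t<T. \tag{13}$$

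*Proof.* All moments are finite on compact subintervals of $[0,T)$. In each case $\|\Sigma_s\|_p\le C(1+\sup_{y\le s}\|W_y\|_p)$. For $X$ this uses the boundedness of $\nabla\sigma$ and the independence of $\eta_k(s)$ and $X_k$.

Since $r(t)\le r(s)$ for $s\le t$, (10) and (11) give $\|W_t\|_p^2\le C+C\int_0^t\|\Sigma_s\|_p^2\,\mathrm ds$. Gronwall's lemma yields $\Sigma_t=O(1)$. A second use of (10) gives $\sup_{s\le t}|W_s|/r(s)=O(r(t)^{-1/2})$, and (12) applies. In particular $W$ extends continuously with $W_T=0$.

Next, $E_t=(V_t-W_t)/r(t)$ equals $\int_0^t\{\sigma(s,V_s)-\Sigma_s\}r(s)^{-1}\mathrm dB_s$. The integrand has norm at most $K|E_s|+|\sigma(s,W_s)-\Sigma_s|/r(s)$. Now (10) and Gronwall's lemma give (13). ∎

**Proof of Theorem 1.** Let $W\in\{X,Y\}$, $s\in[\tau_k,\tau_{k+1})$ and $\bar\sigma=\sigma(\tau_k,W_k)$. By (11),

$$W_s-W_k-\bar\sigma\eta_k(s)=-\frac{s-\tau_k}{r_k}W_k+(\tau_{k+1}-s)\,\bar\sigma\int_{\tau_k}^s\frac{\mathrm dB_y}{r(y)}+r(s)\int_{\tau_k}^s\frac{\Sigma_y-\bar\sigma}{r(y)}\,\mathrm dB_y.$$

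The first term is $O(h_k/\sqrt{r_k})$ by Lemma 1. So is the second, because $(\tau_{k+1}-s)^2(s-\tau_k)/(r(s)r_k)\le h_k^2/r_k$. The third is $O(h_k)$, because $\Sigma_y-\bar\sigma=O(\sqrt{h_k})$. Hence, on every interval including the last,

$$W_s-W_k=\bar\sigma\eta_k(s)+O(h_k/\sqrt{r_k})=O(\sqrt{h_k}). \tag{14}$$

Using (A1) for $Y$ and (A2) for $X$, we obtain

$$\sigma(s,W_s)-\Sigma_s=\begin{cases}O(\sqrt{h_k}),&W=Y,\\ O(h_k/\sqrt{r_k}),&W=X.\end{cases} \tag{15}$$

For $Y$, the right side of (13) is at most $C\delta/r(t)$, and (12) proves (b).

For $X$, it is at most $C\delta^2\int_0^tr(s)^{-3}\mathrm ds\le C\delta^2/r(t)^2$. This proves the first claim of (a). On a graded grid $h_k\le CM^{-1}r_k^{1-1/\kappa}$. With $\alpha=\max(1/2,1/\kappa)$ it follows that $h_k^2/r_k\le CM^{-2}r(s)^{1-2\alpha}$. The right side of (13) is then at most $CM^{-2}r(t)^{-2\alpha}$. If $\kappa>1$ then $\alpha<1$, and (12) completes (a).

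For (c), (11) gives $\tilde U_s-\tilde U_k=O(\sqrt\delta)$, so

$$\sigma(s,\tilde U_s)-\Sigma_s=O\big(\sqrt\delta+\delta/(r(s)+\delta)\big).$$

By (13), the supremum of $|\tilde U_s-V_s|$ over a block $r/2\le r(s)\le r$ is $O(\sqrt{\delta r}+\delta\sqrt r/(r+\delta))$. This gives the pointwise bound for $\tilde U$. Summing over $r=2^{-j}T$ gives the uniform bound.

It remains to compare $\tilde U$ with $U$. For $k\le M-2$ and $s\in[\tau_k,\tau_{k+1}]$,

$$\tilde U_s-U_s=\frac{\tau_{k+1}-s}{r_{k+1}}\,\sigma(\tau_k,U_k)(B_s-B_{\tau_k}).$$

On the last interval the suprema of both processes are $O(\sqrt\delta)$. Thus the supremum of $|\tilde U-U|$ on the $k$-th interval is $O(\sqrt\delta/(M-k))$. This bound is at most $\delta/\sqrt{r_k}$, and its $p$-th powers sum to at most $C\delta^{p/2}$. Both claims of (c) follow. ∎

**Proof of Proposition 1.** For $W\in\{Y,\tilde U\}$, the Itô isometry gives

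$$\mathbb E|W_t-V_t|^2=r^2\int_0^t\mathbb E|\sigma(s,V_s)-\Sigma_s|^2\,r(s)^{-2}\,\mathrm ds.$$

Put $e(s)=\sqrt\delta$ for $Y$ and $e(s)=\sqrt\delta+\delta/r(s)$ for $\tilde U$. The preceding proof shows that $V_s-W_s=O(\sqrt{r(s)}\,e(s))$ and $\sigma(s,V_s)-\Sigma_s=O(e(s))$. For fixed $\chi>1$, the times with $r(s)>\chi r$ therefore contribute at most $Cr\,e(t)^2/\chi$.

Uniformly over the remaining times, $r_k\to0$ and $\delta/r_k\to0$. In every $L^p$ we then have $W_k\to0$ and, by (11), $W_s-W_k=\sigma(T,0)(B_s-B_{\tau_k})+o(\sqrt\delta)$. By (A2) and the continuity of the bounded function $\nabla\sigma$,

$$\sigma(s,V_s)-\Sigma_s=\sum_cD_c\sigma(T,0)(B_s^c-B_{\tau_k}^c)-\mathbf 1_{W=\tilde U}\frac{\tau_{k+1}-s}{r_{k+1}}\sigma(T,0)+o(e(s))$$

in $L^2$. The two leading terms are orthogonal. Averaged over a step, their mean squares are $c_1\delta$ and $\mathbf 1_{W=\tilde U}\operatorname{tr}\Gamma(T,0)\,\delta^2/(3r_{k+1}^2)$. Integrate against $r^2r(s)^{-2}\mathrm ds$, let $M\to\infty$, and then let $\chi\to\infty$. Since $\tilde U_t=U_t$, this gives both formulae. ∎

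## Appendix B: The logarithms of the weights

Assume (A3) and use the grid (3). For $k\le M-2$ write $n=M-k$, $r=r_k$, $h=h_k$ and $\rho=\rho_k$. Then

$$h\le\kappa r/n,\qquad 2^{-\kappa}\le\rho\le1,\qquad r=T(n/M)^\kappa\le Tn/M.$$

Insert (15) and $h_j\le CM^{-1}r_j^{1-1/\kappa}$ into (13). For $s\in[\tau_k,\tau_{k+1}]$ this gives $Y_s-V_s=O(r/\sqrt n)$ and $X_s-V_s=O(r/n)$. Combining with (14),

$$V_s-W_k=\sigma(\tau_k,W_k)\eta_k(s)+O(\sqrt r\,\epsilon_k),\qquad \epsilon_k=\begin{cases}1/n,&W=X,\\ 1/n+\sqrt{r/n},&W=Y.\end{cases} \tag{16}$$

In particular $V_s-W_k=O(\sqrt{r/n})$.

Call a term *negligible* if it has the form $\mu_k+\nu_k$, where $\mu_k$ is centred and

$$\mu_k=O(\epsilon_k\sqrt{r/n}),\qquad \nu_k=O(\epsilon_k\sqrt r/n).$$

By (10), a sum of negligible terms has $L^p$ norm at most $C(\sum\epsilon_k^2r/n)^{1/2}+C\sum\epsilon_k\sqrt r/n$. For $X$ with $\kappa>2$, this is at most

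$$CM^{-\kappa/2}\Big\{\Big(\sum_{n\le M}n^{\kappa-3}\Big)^{1/2}+\sum_{n\le M}n^{\kappa/2-2}\Big\}\le C/M. \tag{17}$$

For $Y$ with any $\kappa\ge1$, the inequality $r\le Tn/M$ bounds it by

$$C\Big(\sum_{n\le M}\Big(\frac1{Mn^2}+\frac1{M^2}\Big)\Big)^{1/2}+C\sum_{n\le M}\Big(\frac1{\sqrt M\,n^{3/2}}+\frac1{M\sqrt n}\Big)\le CM^{-1/2}. \tag{18}$$

**Lemma 2.** *For $W\in\{X,Y\}$ and $k\le M-2$, the difference*
$$\int_{\tau_k}^{\tau_{k+1}}\{f(s,V_s)\,\mathrm ds+g(s,V_s)\cdot\mathrm dB_s\}-L_k(W_k)$$
*is negligible. The same integral over $[\tau_{M-1},T]$ is $O(M^{-\kappa/2})$.*

*Proof.* Each term of $f$ or $g$ is the product of a bounded coefficient, a monomial of some degree $i$ in $x$, and a power $r(t)^{-l}$. For $g$ we have $i/2-l\ge0$, and for $f$ we have $i/2-l\ge-1/2$. The coefficients have two bounded derivatives. A space derivative lowers $i/2-l$ by at most $1/2$, and a time derivative lowers it by at most $1$. So at a random point $x=O(\sqrt{r(t)})$, for $j\le2$,

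$$\nabla^jg=O(r(t)^{-j/2}),\quad \partial_tg=O(r(t)^{-1}),\quad \nabla^jf=O(r(t)^{-(j+1)/2}),\quad \partial_tf=O(r(t)^{-3/2}).$$

By Lemma 1 the integrals in (7) converge, and the last interval contributes $O(\sqrt{r_{M-1}})=O(M^{-\kappa/2})$.

Taylor's formula and (16) give, with coefficients evaluated at $(\tau_k,W_k)$,

$$g(s,V_s)=g+\sum_cD_cg\;\eta_k^c(s)+O(\epsilon_k),\qquad f(s,V_s)=f+\sum_cD_cf\;\eta_k^c(s)+O(\epsilon_k/\sqrt r).$$

Since $r_{k+1}/r(s)=1+O(1/n)$, the first expansion remains true when its explicit terms are multiplied by $r_{k+1}/r(s)$. Integration against $\mathrm dB_s$ then gives the last two terms of $L_k(W_k)$, with a centred error $O(\epsilon_k\sqrt h)$.

Integration of the second expansion gives $fh$, a centred term $O(h^{3/2}/r)=O(\sqrt r\,n^{-3/2})$, and a remainder $O(\epsilon_k\sqrt r/n)$. All these errors are negligible. ∎

Lemma 2 and (17) prove that $\hat\ell-\ell^0=O(1/M)$ when $\kappa>2$.

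**Lemma 3.** *For every $\kappa\ge1$,*
$$\ell^\delta-\ell^0=\sum_{k=0}^{M-2}\xi_k+O(M^{-1/2}),\qquad \xi_k=-\frac1{r_k}\sum_{c,a}Y_k^\top\big((D_cA)\sigma_a\big)(\tau_k,Y_k)\,J_k^{ca}.$$

*Proof.* The term $k=M-1$ in (8) is $O(\sqrt{r_{M-1}})$. Fix $k\le M-2$ and evaluate coefficients at $(\tau_k,Y_k)$. Write $\simeq$ for equality up to a negligible term. Thus we may discard centred terms that are $O(\sqrt r\,n^{-3/2}+r/n)$, and arbitrary terms that are $O(\sqrt r\,n^{-2}+rn^{-3/2})$.

Put $y=Y_k=O(\sqrt r)$ and $w=\sigma\eta_k=O(\sqrt{r/n})$, so that $Y_{k+1}=\rho y+w$. Taylor's formula gives

$$\Delta:=A_{k+1}-A_k=S+h\mathcal LA+\Xi+O(rn^{-3/2}),$$

where

$$S=\sum_cD_cA\;\eta_k^c=O(\sqrt{r/n}),\qquad \Xi=\frac12\sum_{i,j}\partial_i\partial_jA\;(w_iw_j-\rho h\Gamma_{ij})=O(r/n).$$

Both $S$ and $\Xi$ are centred. The term $h\mathcal LA=O(\sqrt r/n)$ is $\mathcal F_{\tau_k}$-measurable. The second sum in (8) contributes

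$$-\frac\rho{2r}y^\top\Delta y-\frac1ry^\top\Delta w-\frac1{2\rho r}w^\top\Delta w.$$

We treat these three terms in turn.

- In the first, $|y|^2/r=O(1)$ and $1-\rho=O(1/n)$. The contributions of $(1-\rho)S$ and $\Xi$ are centred, of orders $\sqrt r\,n^{-3/2}$ and $r/n$. That of $(1-\rho)h\mathcal LA$ is $O(\sqrt r\,n^{-2})$. Hence this term is $\simeq-y^\top(S+h\mathcal LA)y/(2r)$.

- In the second, $|y||w|/r=O(n^{-1/2})$. The contribution of $h\mathcal LA$ is centred and $O(\sqrt r\,n^{-3/2})$. Those of $\Xi$ and the remainder are $O(rn^{-3/2})$. Hence this term is $\simeq-y^\top Sw/r$.

- In the third, $|w|^2/r=O(1/n)$. The contribution of $S$ is odd in $\eta_k$, hence centred, and is $O(\sqrt r\,n^{-3/2})$. The rest is $O(\sqrt r\,n^{-2})$. Hence this term is negligible.

Expand $y^\top Sw/r$ by (5). Replacing $\rho h$ by $h$ there costs $O(\sqrt r\,n^{-2})$. Now add the term $b^\top A(w-hy/r-hb/2)$ from the first sum in (8). The total contribution of step $k$ to $\ell^\delta$ is

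$$\simeq fh+g\cdot\eta_k-\frac1r\sum_{c,a}y^\top(D_cA)\sigma_a\,(J_k^{ca}+J_k^{ac}).$$

On the other hand, $D_cg_a=-r^{-1}y^\top(D_aA)\sigma_c+O(1)$. The $O(1)$ term is $\mathcal F_{\tau_k}$-measurable, so its product with $J_k^{ca}$ is centred and $O(r/n)$. The last display is therefore $\simeq L_k(Y_k)+\xi_k$. Lemma 2 and (18) finish the proof. ∎

The $\xi_k$ are centred and $O(\sqrt r/n)$. By (10),

$$\Big\|\sum_k\xi_k\Big\|_p^2\le CM^{-\kappa}\sum_{n\le M}n^{\kappa-2}.$$

This proves the bounds on $\ell^\delta-\ell^0$ in Theorem 2(b).

**The limit law.** Let $\kappa=1$, and let $\beta_t=r(t)\int_0^t\mathrm dB_s/r(s)$ be the standard Brownian bridge. We have $\Sigma_s-\sigma(T,0)=O(r(s)^{1/4})$ for $V$ on $[0,T)$, and for $Y$ on $[0,\tau_{M-1})$. Hence (10) and (11) give

$$V_t=\sigma(T,0)\beta_t+O(r(t)^{3/4}),\qquad Y_k=\sigma(T,0)\beta_{\tau_k}+O(r_k^{3/4}). \tag{19}$$

Define

$$\xi_k^*=-\frac1{r_k}\sum_{e,a,c}H_{eac}\,\beta_{\tau_k}^eJ_k^{ca},\qquad \Psi_M=\sum_{k=0}^{M-2}\xi_k^*.$$

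By (19), $\xi_k-\xi_k^*$ is centred and $O(\delta r_k^{-1/4})$. Since $\sum_k\delta^2r_k^{-1/2}\le C\delta$,

$$\ell^\delta-\ell^0=\Psi_M+O(\sqrt\delta). \tag{20}$$

The entries of $J_k$ are orthogonal, with second moment $(\rho_k\delta)^2/2$. Put $\zeta_n=\beta_{\tau_k}/\sqrt{r_k}$ and $Q(x)=\frac12\sum_{a,c}(\sum_eH_{eac}x_e)^2$. Then

$$\sum_k\mathbb E[(\xi_k^*)^2\mid\mathcal F_{\tau_k}]=\delta\sum_{n=2}^M\frac{(1-1/n)^2}{n}\,Q(\zeta_n). \tag{21}$$

The $\zeta_n$ are jointly Gaussian with mean zero. For $n'\le n$ their covariance is $(1-n/M)\sqrt{n'/n}\,I_m$. Thus $\mathbb EQ(\zeta_n)=\varsigma^2(1-n/M)$. The Gaussian fourth moment formula gives $|\operatorname{Cov}(Q(\zeta_n),Q(\zeta_{n'}))|\le Cn'/n$.

It follows that (21) has mean $\delta(\varsigma^2\log M+O(1))$. Its variance is at most $C\delta^2\sum_{n'\le n\le M}n^{-2}\le C\delta^2\log M$. After division by $a_M^2$, it converges to $\varsigma^2$ in probability. Also

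$$a_M^{-4}\sum_k\mathbb E(\xi_k^*)^4\le C(\log M)^{-2}\sum_nn^{-2}\to0,$$

which implies the Lindeberg condition. The martingale central limit theorem [1, Theorem 35.12] gives $\Psi_M/a_M\Rightarrow\varsigma N$. The case $\varsigma=0$ is trivial, since then $\Psi_M=0$.

To obtain independence, fix $t_0<T$. Remove from $\Psi_M$ the terms with $\tau_k<t_0$. In the other terms replace $\beta_{\tau_k}$ by $\beta_{\tau_k}-r_k\beta_{t_0}/r(t_0)$. Each summand changes by a centred term $O(\delta)$, with constants depending on $t_0$, so the sum changes by $O(\sqrt\delta)$. The modified sum is independent of $\mathcal F_{t_0}$. Consequently

$$\mathbb E\big[F\,\varphi\big((\ell^\delta-\ell^0)/a_M\big)\big]\to\mathbb E[F]\;\mathbb E\varphi(\varsigma N) \tag{22}$$

for bounded Lipschitz $\varphi$ and integrable $\mathcal F_{t_0}$-measurable $F$. As $t_0$ varies, these $F$ are dense in $L^1(\mathcal F_T)$. So (22) holds for all $F\in L^1(\mathcal F_T)$, which proves the joint convergence in Theorem 2(c).

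## Appendix C: From logarithms to weights

The errors of the logarithms are small in every $L^p$. It is therefore enough to have a moment bound for the discrete weights that grows polynomially in $M$.

**Lemma 4.** *Under (A3), $R^\delta/R_E^\delta=(\det A(T,0)/\det A_{M-1})^{1/2}$. Moreover, $\|R^\delta\|_q+\|R_E^\delta\|_q\le CM^{\kappa d/2}$ for $1\le q<q_*$.*

The identity extends Proposition 3 of [10] to all dimensions.

*Proof.* Let $G(b)$ be the exponential of the first sum in (8). Expanding the Gaussian densities gives $R_E^\delta=G(b)\Omega$, where $\Omega=\prod_{k=0}^{M-1}\omega_k$. Here $\omega_{M-1}=\mathcal G(Y_{M-1};r_{M-1}\Gamma_{M-1})$ and, for $k\le M-2$,

$$\omega_k=\frac{\mathcal G(Y_{k+1}-Y_k;h_k\Gamma_k)}{\mathcal G(Y_{k+1}-\rho_kY_k;\rho_kh_k\Gamma_k)}=\rho_k^{d/2}\exp\Big\{\frac{Y_{k+1}^\top A_kY_{k+1}}{2r_{k+1}}-\frac{Y_k^\top A_kY_k}{2r_k}\Big\}.$$

Multiplying these factors and comparing with (8) proves the identity. The ratio is bounded above and away from zero, so it remains to estimate $R_E^\delta$.

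Put $\phi_k=\exp\{-|Y_k|^2/(2(\Lambda-\lambda)r_k)\}$. For $k\le M-2$, condition on $\mathcal F_{\tau_k}$ and use an orthonormal eigenbasis of $\Gamma_k$, with eigenvalues $\gamma_i$. Then $\omega_k=\prod_i\omega_{k,i}$, where the $\omega_{k,i}$ are independent one-dimensional likelihood ratios of mean one. With $\alpha_i=(\Lambda-\gamma_i)/(\Lambda-\lambda)\in[0,1]$, the formula for $\omega_k$ gives

$$\omega_k^{q_*}\,\frac{\phi_{k+1}}{\phi_k}=\prod_i\rho_k^{(q_*-\alpha_i)/2}\,\omega_{k,i}^{\alpha_i}.$$

By Jensen's inequality its conditional mean is at most one. Also $\omega_{M-1}^{q_*}\le Cr_{M-1}^{-dq_*/2}\phi_{M-1}$. Successive conditioning gives $\|\Omega\|_{q_*}\le Cr_{M-1}^{-d/2}$.

For fixed $s\ge1$ we have $G(b)^s\le C_sG(sb)$, since $b$ and $A$ are bounded. Moreover $\mathbb E[\Omega\,G(sb)]$ is the density at $0$ of the final value of the Euler scheme for (1) with drift $sb$. Conditioning on the start of its last step bounds this density by $(2\pi\lambda r_{M-1})^{-d/2}$.

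Write $q=\alpha q_*+1-\alpha$ with $0\le\alpha<1$, and take $s=q/(1-\alpha)$. Hölder's inequality gives

$$\mathbb E(R_E^\delta)^q\le(\mathbb E\,\Omega^{q_*})^\alpha\,\big(\mathbb E[\Omega\,G(b)^s]\big)^{1-\alpha}\le Cr_{M-1}^{-dq/2}.$$

Since $r_{M-1}=TM^{-\kappa}$, the lemma follows. ∎

**Completion of the proof of Theorem 2.** We first show that $R^0\in L^q$. Choose $q<q_1<q_*$ and, for this step only, take $\kappa=2$. Lemma 4, Appendix B and Markov's inequality give, for every $M$ and $p$,

$$\mathbb P(R^0>ex)\le\mathbb P(R^\delta>x)+\mathbb P(|\ell^\delta-\ell^0|>1)\le C(M^d/x)^{q_1}+C_pM^{-p/2}.$$

Choose $\epsilon>0$ with $q_1(1-d\epsilon)>q$. For $x>1$ take $M=\lceil x^\epsilon\rceil$ and $p=2q_1/\epsilon$. The right side is at most $Cx^{-q_1(1-d\epsilon)}$. Hence $\|R^0\|_q\le C$ for every $q<q_*$.

Return to general $\kappa$. Let $\mathcal E_M$ be the event that $|\ell^\delta-\ell^0|\le1/4$ and, if $\kappa>2$, also $|\hat\ell-\ell^0|\le1/4$. By Appendix B, $\mathbb P(\mathcal E_M^c)$ decays faster than every power of $M$. By Hölder's inequality, Lemma 4 and $\hat R\le2R^\delta$, so does

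$$\big\|(R^0+R^\delta+\hat R)\mathbf 1_{\mathcal E_M^c}\big\|_q\qquad\text{for every }q<q_*.$$

On $\mathcal E_M$ the cap in (9) is inactive when $\kappa>2$, since $e^{1/2}<2$. On this event we use $|e^x-1-x|\le x^2$ for $|x|\le1/4$. Let $(R,\ell)$ be $(R^\delta,\ell^\delta)$ or, if $\kappa>2$, $(\hat R,\hat\ell)$. Let $\varepsilon_M$ be the rate proved for $\ell-\ell^0$. Hölder's inequality, with $R^0\in L^{q_1}$, gives

$$\|R-R^0-R^0(\ell-\ell^0)\|_q\le C\varepsilon_M^2,\qquad \|R^0(\ell-\ell^0)\|_q\le C\varepsilon_M. \tag{23}$$

This completes (a) and (b).

For (c), apply (22) with $F=(R^0)^q$ and $\varphi(x)=\min(|x|^q,j)$. The variables $(\ell^\delta-\ell^0)/a_M$ are bounded in every $L^p$, and $R^0\in L^{q_1}$. So the truncation error tends to zero as $j\to\infty$, uniformly in $M$. Together with (23), this gives the limit of the norms.

Finally, Lemma 4 shows that $\log R_E^\delta-\ell^\delta=O(\sqrt{r_{M-1}})=O(M^{-1/2})$. Hence Lemma 3, (20), (22) and the argument for (23) apply equally to $R_E^\delta$. ∎

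## Appendix D: Proofs of Proposition 2 and Corollary 1

**Proof of Proposition 2.** (a) Since $m=1$, each $J_k$ is a function of $\eta_k$. It suffices to bound conditional variances given the $\eta_k$.

In the first example, $V_{T/2}$ equals a constant plus $\frac T2\int_0^{T/2}(1+1/r(s))\,\mathrm dB_s$. Let $I_k=[\tau_k,\tau_{k+1})\cap[0,T/2]$. By Gaussian projection, the conditional variance is at least

$$\frac{T^2}4\sum_k\min_c\int_{I_k}\frac{(r(s)-c)^2}{r(s)^2}\,\mathrm ds\ge\frac1{48}\sum_k|I_k|^3\ge\frac{T^3}{384M^2}.$$

In the second example, $\ell^0$ equals a constant minus $\int_0^TV_s\,\mathrm ds$. Knowing the $\eta_k$ is equivalent to knowing the grid values of $V$. Between these values, $V$ consists of independent Brownian bridges. The conditional variance is therefore $\sum_kh_k^3/12\ge T^3/(12M^2)$.

(b) By (19), there are constant vectors $\mathbf a$ and $\mathbf a'$ such that

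$$g_c(s,V_s)=\mathbf a_c-\frac1{2r(s)}\sum_{e,a}H_{eac}\beta_s^e\beta_s^a+O(r(s)^{1/4}),$$
$$f(s,V_s)=\frac{\mathbf a'\cdot\beta_s}{r(s)}+\frac1{2r(s)^2}\sum_{e,a,c}H_{eac}\beta_s^e\beta_s^a\beta_s^c+O(r(s)^{-1/4}).$$

Over $[t,T]$ the remainders contribute $O(r(t)^{3/4})$ to $\ell^0$.

Project $\ell^0$ onto the space of triple Itô integrals, with deterministic kernels, over $t<s_1<s_2<s_3<T$. This space is orthogonal to $L^2(\mathcal F_t)$. Let $\bar H$ be the full symmetrisation of $H$, and note that $H_{eac}=H_{aec}$. The explicit terms above give the following coefficient of $\mathrm dB_{s_1}^e\mathrm dB_{s_2}^a\mathrm dB_{s_3}^c$:

$$-\frac{r(s_3)H_{eac}}{r(s_1)r(s_2)}+\frac{6\bar H_{eac}}{r(s_1)r(s_2)r(s_3)}\int_{s_3}^T\frac{r(s)}2\,\mathrm ds=\frac{r(s_3)}{r(s_1)r(s_2)}\Big(\frac32\bar H_{eac}-H_{eac}\Big).$$

The square of the scalar factor integrates to $r(t)/6$. Symmetrisation is an orthogonal projection, so

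$$\big|\tfrac32\bar H-H\big|^2=\tfrac14|\bar H|^2+|H-\bar H|^2\ge\tfrac14|H|^2=\varsigma^2/2.$$

The projection of $\ell^0$ therefore has norm at least $\varsigma\sqrt{r(t)/12}-Cr(t)^{3/4}$.

(c) Both $\ell^\delta$ and the $\beta_{\tau_k}$ are functions of $\eta_0,\dots,\eta_{M-2}$. By (5), so is the symmetric part of $J_k$. The antisymmetric part is a Lévy area. Its conditional mean is zero, because time reversal of the underlying Brownian increments preserves $\eta_k$ and changes the sign of the area.

By (20), $\mathbb E[\ell^0\mid\eta_0,\dots,\eta_{M-2}]-\ell^0$ thus equals, up to $O(\sqrt\delta)$, the sum $\Psi_M$ with $H_{eac}$ replaced by $(H_{eac}-H_{eca})/2$. The calculation of the mean of (21) used no symmetry of $H$, and it gives the stated limit. ∎

**Proof of Corollary 1.** The constants in Theorem 2(a) and (b) are uniform in $\theta$. The discrete weights are jointly measurable and Cauchy in $L^1(\mu)$, which provides jointly measurable versions of the $R^{0,i}$.

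Given $\theta$, the weights of different intervals are independent and have uniformly bounded means. Replacing one factor at a time shows that the two products of weights differ by at most $C\varepsilon_M$ in $L^1(\mu)$. The limiting product has a positive integral. Let $\psi^M$ and $\psi^0$ be the normalised densities, and put $\Delta=|\psi^M-\psi^0|$. Then $\int\Delta\,\mathrm d\mu\le C\varepsilon_M$, which is the first claim.

Couple the initial states maximally. While the chains agree, give them the same proposals and the same uniform variables. For a proposal kernel $P$, write $\mu(\mathrm dx)P(x,\mathrm dy)=k(x,y)\,\nu(\mathrm dx,\mathrm dy)$ with $\nu$ symmetric, as in [15]. For a target density $\psi$, the acceptance probability $\alpha$ satisfies

$$\psi(x)k(x,y)\alpha(x,y)=\min\{\psi(x)k(x,y),\,\psi(y)k(y,x)\}.$$

Consequently,

$$\psi^0(x)k(x,y)\,|\alpha^0(x,y)-\alpha^M(x,y)|\le2\Delta(x)k(x,y)+\Delta(y)k(y,x).$$

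The limiting chain has law $\Pi^0$ before every update. Integrating against $\nu$ therefore bounds the probability of a first disagreement at any given update by $3\int\Delta\,\mathrm d\mu$. Summing over $j$ updates and adding the initial error completes the proof. ∎
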